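# Sign patterns and the global solution of the maximal correlation problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximal correlation problem (MCP) asks for the maximum of a positive definite quadratic form $\mathbf x^\top A\mathbf x$ on a product of $m$ spheres. A stationary point with multiplier matrix $\Lambda$ is a global maximizer if $A-\Lambda$ is negative semi-definite. This condition is known to be necessary when $m=2$ or when $A$ is nonnegative. We determine how far these two results extend under hypotheses on the signs of the entries of $A$. First, we characterize all sign patterns for which the condition is necessary for every matrix with that pattern. A 2-connected pattern has this property only if $m\le2$ or the pattern becomes nonnegative after sign changes of the variables. Secondly, we obtain the corresponding characterization when the diagonal blocks of $A$ are identity matrices, as in canonical correlation analysis. Lastly, we show that one negative entry $-\nu$ above the diagonal already makes the MCP NP-hard, even with identity diagonal blocks of order at most two. Replacing that entry by its absolute value loses at most $4\nu$, and no polynomial-time algorithm guarantees a smaller constant than $4$ unless P = NP.

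**Keywords** Canonical correlation · Maximal correlation problem · Multivariate eigenvalue problem · Global maximizer · Semidefinite relaxation · Signed graph · NP-hardness

## 1 Introduction

Canonical correlation analysis, introduced by Hotelling [9] for two sets of variables and extended by Horst [8] to several, seeks one linear combination from each set so that the total correlation is as large as possible. The resulting optimization problem is nonconvex, and one needs to know when a computed solution can be recognized as global.

Let $\mathcal P=\{n_1,\dots,n_m\}$ consist of positive integers with sum $n$. Partition a symmetric positive definite matrix $A=(a_{uv})\in\mathbb R^{n\times n}$ into blocks $A_{ij}\in\mathbb R^{n_i\times n_j}$, and a vector $\mathbf x$ into blocks $\mathbf x_i\in\mathbb R^{n_i}$. The $u$-th element of $\mathbf x$ is written $\mathbf x(u)$. The maximal correlation problem (MCP) is

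$$r^*(A):=\max_{\mathbf x\in\mathcal M}r_A(\mathbf x),\qquad r_A(\mathbf x):=\mathbf x^\top A\mathbf x,\qquad \mathcal M:=\{\mathbf x:\ \|\mathbf x_i\|_2=1,\ i=1,\dots,m\}.\tag{1.1}$$

We call $A$ *normalized* if every $A_{ii}$ is an identity matrix. Horst's problem takes this form once each set has been whitened. The stationary points of (1.1) solve the multivariate eigenvalue problem (MEP) [3]

$$A\mathbf x=\Lambda\mathbf x,\qquad \mathbf x\in\mathcal M,\qquad \Lambda=\operatorname{diag}\{\lambda_1I^{[n_1]},\dots,\lambda_mI^{[n_m]}\}.\tag{1.2}$$

Hanafi and Ten Berge [6] showed that

$$A-\Lambda\preceq0\tag{1.3}$$

is sufficient for a solution of the MEP to be a global maximizer, and necessary if $m=2$ or if $A$ is positive. Zhang, Liao and Sun [18] extended the necessity to nonnegative matrices. For nonnegative irreducible $A$ they also proved that a positive solution of the MEP is global, and that the Horst-Jacobi and Gauss-Seidel algorithms converge to it from positive starting points. Their Example 1, in which (1.3) fails at the global maximizers, has $m=3$ and one negative entry above the diagonal. Two questions follow. Which other sign patterns make (1.3) necessary? And how much is lost through a single negative entry?

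Condition (1.3) is necessary exactly when the semidefinite relaxation of (1.1) is exact, and much is known about sufficient conditions for exactness. Sign conditions for general quadratic programs are due to Zhang [19], Kim and Kojima [10], and Sojoudi and Lavaei [15]. For the MCP, they cover the matrices that become nonnegative after sign changes of the variables. Forest patterns are treated in [2]. Kojima, Kim and Arima [11,12] assemble exact relaxations from exact subproblems that are separable or coupled through diagonal entries. For the extension of (1.1) to Stiefel manifolds, see [17] for a certificate and [16] for exactness under small noise.

Our first contribution is a condition on the sign pattern that is both necessary and sufficient (Theorem 3.1). Its sufficiency follows by gluing the two known cases, in the spirit of [11,12]. The main point is the converse: every other pattern contains a matrix for which (1.3) fails at all global maximizers.

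These counterexamples use the diagonal of $A$ freely, so they do not settle the normalized problem. Our second contribution is the characterization for normalized matrices (Theorem 4.4), where the answer is different. What matters is the number of interacting *pairs* of sets, rather than the number of sets, and one additional family of subgraphs appears.

Our third contribution concerns computation. The general MCP is NP-hard because it contains the maximum cut problem, but that reduction uses one negative entry for each edge. We show that a single one suffices, and we find the best additive error, in units of that entry, that can be guaranteed in polynomial time if P $\ne$ NP (Theorem 5.2).

Section 2 develops the tools. Sections 3 and 4 contain the two characterizations, Sect. 5 treats matrices with one negative entry, and Sect. 6 lists some remaining questions.

## 2 Global optimality for the MCP with a prescribed sign pattern

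### 2.1 Exact patterns

For any symmetric $A$, put

$$s^*(A):=\max\{\langle A,X\rangle:\ X\succeq0,\ \operatorname{tr}X_{ii}=1,\ i=1,\dots,m\}\ \ge\ r^*(A).\tag{2.1}$$

We call $A$ *tight* if equality holds. The following fact is standard.

**Lemma 2.1** *If $A$ is tight, then (1.3) holds at every global maximizer. Otherwise it holds at none.*

*Proof* Problem (2.1) is strictly feasible. Hence $s^*(A)$ is the attained minimum of $\sum_i\lambda_i$ over matrices $\Lambda\succeq A$ of the form in (1.2). If $A$ is tight, $\Lambda$ attains this minimum and $\mathbf x$ is a global maximizer, then $\mathbf x^\top(\Lambda-A)\mathbf x=0$, so $A\mathbf x=\Lambda\mathbf x$. Conversely, (1.2) and (1.3) give $s^*(A)\le\sum_i\lambda_i=r_A(\mathbf x)$. □

A *pattern* is a simple graph $G$ on $\{1,\dots,n\}$ with a sign on each edge. The *color* $c(u)\in\{1,\dots,m\}$ of a vertex is the index of the set containing the variable $u$. A symmetric matrix *has pattern* $G$ if, for $u\ne v$, the entry $a_{uv}$ has the sign of the edge $uv$, and is zero when there is no such edge. We call $G$ *proper* if adjacent vertices always have different colors.

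**Definition 2.2** A pattern is *exact* if every positive definite matrix with that pattern is tight. A proper pattern is *$I$-exact* if every normalized positive definite matrix with that pattern is tight.

Changing the signs of some variables is called *switching*. It preserves tightness. A cycle is *negative* if it has an odd number of negative edges, and a graph is *balanced* if it has no negative cycle. A graph is balanced if and only if some switching makes all its edges positive [7].

A *bicomponent* is a maximal connected subgraph without a cut vertex. (The usual term "block" is reserved here for matrices.) Let $G$ be connected, let $B$ be a bicomponent containing a cycle, and let $u\in B$. Define

$$P(B,u):=\text{the component of }G-u\text{ that contains }B-u.$$

For $P=P(B,u)$, the subgraph induced by $P$ and $u$ is called a *lobe*. The following facts come from the tree structure of the bicomponents [4].

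- The lobe is a union of bicomponents, and $G-P$ is connected.
- Every edge between $P$ and $G-P$ is an edge of $B$ at $u$.
- Every vertex or edge outside $B$ lies in $G-P(B,u)$ for some $u\in B$.

If $G$ is disconnected, these notions refer to the component containing $B$.

### 2.2 Rounding and gluing

We use the following case of Pataki's rank bound [13]: a linear function on a nonempty compact set of positive semi-definite matrices defined by at most two linear equations has a maximizer of rank at most one.

**Lemma 2.3** *Let $W$ be symmetric and $X\succeq0$, both indexed by a set with a partition $U_1,U_2,\dots$. Suppose one of the following holds.*

*(a) The pattern of $W$ is balanced.*

*(b) There are at most two parts.*

*(c) There are three parts, possibly empty, and every nonzero entry of $W$ joins $U_2$ to $U_1\cup U_3$.*

*Then some $\mathbf x$ satisfies $\mathbf x^\top W\mathbf x\ge\langle W,X\rangle$ and $\sum_{u\in U_j}\mathbf x(u)^2=\sum_{u\in U_j}X_{uu}$ for all $j$.*

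*Proof* For (a), switch so that all edges are positive and take $\mathbf x(u)=\sqrt{X_{uu}}$, as in [10,19]. Case (b) is the rank bound. For (c), write $X=YY^\top$ and partition $W$ and the rows of $Y$ according to the $U_j$. Then

$$\langle W,X\rangle\le2\|Y_1\|_F\|W_{12}Y_2\|_F+2\|Y_3\|_F\|W_{32}Y_2\|_F .$$

By the rank bound, some $\mathbf y$ satisfies

$$\|\mathbf y\|_2=\|Y_2\|_F,\qquad \|W_{12}\mathbf y\|_2=\|W_{12}Y_2\|_F,\qquad \|W_{32}\mathbf y\|_2\ge\|W_{32}Y_2\|_F .$$

Let $\mathbf x=\mathbf y$ on $U_2$. On $U_j$, $j=1,3$, take a vector of length $\|Y_j\|_F$ in the direction of $W_{j2}\mathbf y$, or in any direction if $W_{j2}\mathbf y=0$. □

The next lemma is a simple instance of the local-to-global principle of [11,12].

**Lemma 2.4** *Let $A$ be symmetric with pattern $G$, and group the bicomponents of $G$ into connected pieces. Suppose the vertices of each piece can be partitioned into parts, each of one color, so that Lemma 2.3 applies to the corresponding principal submatrix of $A$ and every vertex shared with another piece is a part by itself. Then $A$ is tight.*

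*Proof* Let $X$ solve (2.1). Keep the diagonal entry of each shared vertex in one of its pieces, and replace it by zero in the others. Apply Lemma 2.3 to every piece. At a shared vertex $u$, all the resulting vectors have absolute value $\sqrt{X_{uu}}$.

The incidence graph of pieces and shared vertices is a forest. We can therefore multiply the vectors by signs so that they agree at shared vertices. Together they form a vector $\mathbf x\in\mathcal M$ with $r_A(\mathbf x)\ge\langle A,X\rangle$. □

**Lemma 2.5** *Let $G$ be connected, $P=P(B,u)$ and $P'=P(B',u')$, where $B\ne B'$. If neither of $P,P'$ properly contains the other, then either*

*(i) $P$ and $P'$ are disjoint, $u\notin P'$ and $u'\notin P$; or*

*(ii) every vertex and every edge of $G$ lies in $P$ or in $P'$.*

*Proof* If $u\in P'$ and $u'\notin P$, the lobe of $P$ is connected and avoids $u'$, so it lies in $P'$. This is excluded, and so is the symmetric case.

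Suppose $u\notin P'$ and $u'\notin P$. If $P$ and $P'$ meet, then each contains the other, which gives $u=u'$ and $B=B'$. Hence (i) holds.

Suppose $u\in P'$ and $u'\in P$. Then $G-P$ is connected, contains $u$ and avoids $u'$, so it lies in $P'$. An edge lying in neither $P$ nor $P'$ would leave both of them, and would thus belong to both $B$ and $B'$. Hence (ii) holds. □

### 2.3 A family of matrices that are not tight

A cycle supports positive semi-definite matrices of corank two, a fact familiar from matrix completion [1]. We need an explicit parametrization of such matrices.

A *test graph* is a connected subgraph $H\subseteq G$ with exactly one cycle $C=v_1\cdots v_k$, where $C$ is negative. The edges of $H$ outside $C$ are *tree edges*, and they form trees rooted on $C$. After switching, we may assume that $v_kv_1$ is the only negative edge of $H$.

Choose $t_1<\dots<t_k$, and put $t(u)=t_j$ for $u=v_j$ and for all $u$ in the tree rooted at $v_j$. Give the tree edges arbitrary positive weights $\omega_e$, and set

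$$\omega_{v_jv_{j+1}}=\frac1{t_{j+1}-t_j},\qquad j=1,\dots,k\quad(\text{indices modulo }k).\tag{2.2}$$

Each weight has the sign of its edge. Define the symmetric matrix $L$ by

$$\mathbf z^\top L\mathbf z=\sum_{uv\in H}\omega_{uv}(\mathbf z(u)-\mathbf z(v))^2 .$$

By the Cauchy-Schwarz inequality,

$$\frac{(\mathbf z(v_k)-\mathbf z(v_1))^2}{t_k-t_1}\le\sum_{j<k}\frac{(\mathbf z(v_{j+1})-\mathbf z(v_j))^2}{t_{j+1}-t_j},$$

with equality exactly when $\mathbf z(v_j)$ is an affine function of $t_j$. Thus $L\succeq0$, and its kernel is spanned by the all-ones vector $\mathbf 1$ and $\mathbf t=(t(u))$. No row of $L$ is zero, so $d_u:=L_{uu}>0$ for all $u\in H$.

For positive numbers $\mu_u$, define

$$\Gamma=\sum_{u\in H}\mu_u\,\mathbf e_{c(u)}N(t(u))\in\mathbb R^{m\times3},\qquad N(t):=(1,t,t^2),\tag{2.3}$$

where $\mathbf e_i$ is the $i$-th coordinate vector.

**Lemma 2.6** *If $\Gamma$ has rank three, then $G$ is not exact. If moreover $G$ is proper and $\mu_u=d_u$ for all $u$, then $G$ is not $I$-exact.*

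*Proof* Multiply the $\mu_u$ of each color that meets $H$ by a common positive factor, so that the sum of $\mu_u(1+t(u)^2)$ over that color is one. The rank of $\Gamma$ does not change.

Let $D=\operatorname{diag}\{\sqrt{\mu_u}\}$ and $S=D^{-1}LD^{-1}$. Extend $S$ diagonally to the vertices $u\notin H$. Put $S_{uu}=S_{vv}>0$ for some $v\in H$ of the same color if there is one, and $S_{uu}=0$ otherwise.

The matrix $D(\mathbf 1\mathbf 1^\top+\mathbf t\mathbf t^\top)D$ extends to a feasible $X$ in (2.1) with $\langle S,X\rangle=0$. Hence $s^*(-S)=0$.

Suppose $\mathbf x\in\mathcal M$ and $\mathbf x^\top S\mathbf x=0$. Then $\mathbf x=D(\xi\mathbf 1+\zeta\mathbf t)$ on $H$, and $\mathbf x$ vanishes at the other vertices whose colors meet $H$. The constraints give

$$\Gamma(\xi^2,2\xi\zeta,\zeta^2)^\top=\Gamma(1,0,1)^\top .$$

Thus $\xi^2=\zeta^2=1$ and $\xi\zeta=0$, which is impossible. So $-S$ is not tight.

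The gap $s^*-r^*$ is continuous. We may therefore insert small entries of the required signs on the edges of $G$ outside $H$, and obtain a matrix $A_0$ with pattern $G$ that is not tight. For small $\delta>0$, the matrix $I+\delta A_0$ is positive definite and not tight.

Under the additional hypothesis, $S_{uu}$ depends only on $c(u)$, so the diagonal blocks of $A_0$ are multiples of the identity. Deleting them does not change the gap, and $I+\delta A_0$ is then normalized. □

## 3 Exact patterns for general $A$

**Theorem 3.1** *A pattern $G$ is exact if and only if, in every component of $G$ with at least three colors, each unbalanced bicomponent $B$ has a vertex $u$ such that $P(B,u)$ has only one color.*

*Proof* For the sufficiency we use Lemma 2.4. A component with at most two colors is a single piece, to which Lemma 2.3(b) applies.

In any other component, choose one admissible $P(B,u)$ for each unbalanced $B$, and keep those that are maximal under inclusion. Alternative (ii) of Lemma 2.5 would leave at most two colors, so (i) holds for any two of them. Their lobes are therefore edge-disjoint, and they contain all unbalanced bicomponents. Take each lobe as a piece with parts $\{u\}$ and $P(B,u)$, and use Lemma 2.3(b). Each remaining bicomponent is balanced and is a piece with singleton parts.

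For the necessity, let $G$ be exact. Consider a component with at least three colors, an unbalanced bicomponent $B$ of it, and a negative cycle $C\subseteq B$. Add to the component one new node for each color, adjacent to all vertices of that color.

Suppose there are three disjoint paths from $C$ to the new nodes. We may assume that each meets $C$ only at its start and the new nodes only at its end. Delete the new nodes. The paths and $C$ then form a test graph with three vertices that have distinct colors and distinct values of $t$. Take $\mu_u=1$ at these vertices and $\mu_u$ small elsewhere. Three rows of $\Gamma$ are close to a nonsingular Vandermonde matrix, which contradicts Lemma 2.6.

By Menger's theorem [4], some set $Z$ of at most two nodes therefore meets all paths from $C$ to the new nodes. Choose $v\in C\setminus Z$. The node of the color $c(v)$ must lie in $Z$. If $Z$ contained only new nodes, a path in the component would lead from $C$ to a color not in $Z$. Thus $Z$ consists of the node of $c(v)$ and one vertex $w$. Every vertex that can be reached from $C-w$ in $G-w$ has color $c(v)$.

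Choose $u\in B$ with $w\notin P(B,u)$, taking $u=w$ if $w\in B$. The graph $P(B,u)$ is connected, avoids $w$ and meets $C$. So it has only one color. □

## 4 Exact patterns for normalized $A$

Normalization changes the answer, as the following example shows.

*Example 1* Let $\mathcal P=\{1,2,1\}$ and

$$A=\begin{pmatrix}4&2&1&0\\2&4&0&2\\1&0&8&-1\\0&2&-1&4\end{pmatrix}.$$

On $\mathcal M$, the objective is $12+4\mathbf x(3)^2\pm8\mathbf x(2)$ if $\mathbf x(1)=\mathbf x(4)$, and $12+4\mathbf x(3)^2\pm4\mathbf x(3)$ otherwise. Hence $r^*(A)=20$, attained at $(1,1,0,1)^\top$ with $\Lambda=\operatorname{diag}\{6,8,8,6\}$. The third row of $A-\Lambda$ is nonzero and has a zero diagonal entry, so (1.3) fails. Yet every normalized matrix with the same pattern is tight, by Lemma 2.3(c) applied to its off-diagonal part.

From now on in this section, $G$ is proper. The *type* of an edge $e=uv$ is the pair $\{c(u),c(v)\}$, and we put $\mathbf b_e=\mathbf e_{c(u)}+\mathbf e_{c(v)}$. Three distinct types form either a triangle or a forest on the colors, so their vectors $\mathbf b_e$ are linearly independent.

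If a connected subgraph has at most two types, then some color, called a *hub*, occurs at exactly one end of each of its edges. In particular, a cycle with at most two types has even length, and each of its types occurs at least twice.

### 4.1 Restrictions on negative cycles

Throughout this subsection, assume that $G$ is $I$-exact. Let $N(s,t)=(1,\frac{s+t}2,st)$. Since $L\mathbf 1=L\mathbf t=0$, every vertex $u$ of a test graph satisfies

$$\sum_{v:\,uv\in H}\omega_{uv}N(t(u),t(v))=d_uN(t(u)).\tag{4.1}$$

For $\mu_u=d_u$, formula (2.3) therefore becomes

$$\Gamma=\sum_{uv\in H}\omega_{uv}\,\mathbf b_{uv}\,N(t(u),t(v)).\tag{4.2}$$

By Lemma 2.6, the minors of order three of (4.2) vanish on an open set of parameters. They are rational functions, so they vanish identically. Consequently,

$$\operatorname{rank}\Gamma\le2\quad\text{for all real tree weights and all }t_1,\dots,t_k\text{ with }t_j\ne t_{j+1}\ (j\bmod k).\tag{4.3}$$

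The *foot* of a tree edge is the root of its tree. The foot of an edge of $C$ is the pair of its ends.

**Lemma 4.1** *Let $H$ be a test graph with cycle $C$.*

*(a) No three edges of distinct types have pairwise disjoint feet.*

*(b) Suppose $C=upvq$ with $c(p)=c(q)$. Let $e_p$ be a tree edge with foot $p$, let $e_u$ be $up$ or a tree edge with foot $u$, and let $e_v$ be $vp$ or a tree edge with foot $v$. Then $e_p,e_u,e_v$ do not have three distinct types.*

*Proof* (a) Suppose three such edges exist. Give weight $1/\epsilon$ to those that are tree edges, and put $t_{j+1}=t_j+\epsilon$ for those of the form $v_jv_{j+1}$. Keep the other parameters fixed, with the remaining $t_j$ distinct. As $\epsilon\to0$, the matrix $\epsilon\Gamma$ tends to a sum of three terms $\mathbf b_eN(\tau_e)$ with independent $\mathbf b_e$ and distinct $\tau_e$. This sum has rank three, contrary to (4.3).

(b) Take the $t_j$ increasing. Give a common weight $\omega$ to the tree edges among $e_p,e_u,e_v$, and weight zero to the other tree edges. The two cycle edges at $u$ have the same type. By (4.1) for the test graph $C$, they contribute a positive multiple of $\mathbf b_{up}N(t(u))$ to $\Gamma$, and likewise at $v$. Hence

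$$\Gamma=\mathbf y_uN(t(u))+\mathbf y_vN(t(v))+\mathbf y_pN(t(p)),$$

where the directions of $\mathbf y_u,\mathbf y_v,\mathbf y_p$ tend to those of $\mathbf b_{e_u},\mathbf b_{e_v},\mathbf b_{e_p}$ as $\omega\to\infty$. Three distinct types would again give rank three. □

We say that an edge *can be hung* at a vertex $u$ of a cycle $C$ if it is the last edge of a path that starts at $u$ and has no other vertex on $C$.

**Lemma 4.2** *Let $C$ be a negative cycle.*

*(a) $C$ has at most two types.*

*(b) If $C$ has two types and an edge of a third type can be hung at $u$, then $C-u$ has one type. If such edges can be hung at two different vertices $u$ and $v$, then $C$ has length four, $v$ is opposite to $u$, and both $u$–$v$ arcs have two types.*

*Proof* (a) If $C$ is a triangle, its colors are distinct, and (2.3) has rank three for $H=C$. So let $k\ge4$, and suppose $C$ has at least three types.

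Divide $C$ into *runs*, that is, maximal paths of one type. Some run is preceded and followed by edges $e$ and $f$ of different types, since otherwise the runs would alternate between two types. We may assume that $e$ and $f$ are disjoint. Indeed, if they meet, then $C$ consists of the run, $e$ and $f$. In that case $f$ is itself a run, and its neighboring edges have different types and are disjoint because $k\ge4$.

Let $\boldsymbol\phi\in\mathbb R^m$ equal $1$ on the two colors of the run and $-1$ elsewhere. The ends of $e$ and $f$ that are not on the run have value $-1$, so $\boldsymbol\phi^\top\mathbf b_e=\boldsymbol\phi^\top\mathbf b_f=0$.

Take $H=C$, oriented in the order $e$, run, $f$. Give $t$ the values $0,\epsilon$ at the ends of $e$, the values $1,1+\epsilon$ at the ends of $f$, and fixed distinct values greater than $2$ elsewhere. Then

$$\Gamma=\epsilon^{-1}\mathbf b_eN(0,\epsilon)+\epsilon^{-1}\mathbf b_fN(1,1+\epsilon)+\Gamma'(\epsilon),$$

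where $\Gamma'$ is continuous at $0$. Since $\mathbf b_e$ and $\mathbf b_f$ are independent, the row space of $\Gamma$ contains vectors tending to $N(0)$, $N(1)$ and $\boldsymbol\phi^\top\Gamma'(0)$. By (4.3), these limits are dependent. The first two are independent and orthogonal to $(0,1,-1)$. Hence, at $\epsilon=0$,

$$\sum_{g=v_jv_{j+1}\notin\{e,f\}}(\boldsymbol\phi^\top\mathbf b_g)\,\frac{\frac12(t_j+t_{j+1})-t_jt_{j+1}}{t_{j+1}-t_j}=0.\tag{4.4}$$

There are three kinds of terms.

- If $g$ meets neither $e$ nor $f$, it has the type of one of them by Lemma 4.1(a). Its term is zero.
- If $g$ lies on the run and meets $e$ or $f$, then $t_j=0$ or $t_{j+1}=1$. The fraction is $\frac12$ and $\boldsymbol\phi^\top\mathbf b_g=2$, so the term is one.
- If $g$ lies off the run and meets $e$ or $f$, then $t_j=1$ or $t_{j+1}=0$. The fraction is $-\frac12$ and $\boldsymbol\phi^\top\mathbf b_g\le0$, so the term is nonnegative.

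The second kind occurs at least once, which contradicts (4.4).

(b) If $k\ge6$, then $C-u$ is a path with edges $g_1,\dots,g_{k-2}$. By Lemma 4.1(a), any two disjoint edges of this path have the same type. Thus $g_1$ has the type of $g_3,\dots,g_{k-2}$, and $g_2$ has the type of $g_4$. If $k=4$, Lemma 4.1(b) shows that $u$ does not have the hub color, so again $C-u$ has one type.

It follows that $u$ is the only vertex of $C$ with one of the two colors other than the hub. If the same holds for $v\ne u$, then $C$ has just two vertices outside the hub color, and their colors differ. This proves the last assertion. □

An *ear* of $C$ is a path with no edge on $C$ that meets $C$ exactly in its two ends. If $C$ lies in a bicomponent $B$, every vertex or edge of $B$ outside $C$ lies on an ear, by Menger's theorem. If $C$ is negative, exactly one of the two cycles formed by an ear $R$ and an arc of $C$ is negative. We denote it by $C_R$.

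**Lemma 4.3** *An unbalanced bicomponent $B$ has at most two types, and some negative cycle of $B$ contains all of them.*

*Proof* This is clear if $B$ has one type. Otherwise $B$ has a negative cycle $C$ with two types. Indeed, if a negative cycle has only one, pass to $C_R$ for an ear $R$ through an edge of another type.

Suppose an edge of $B$ has a third type, and let $R$ be an ear of $C$ through it. The cycle $C_R$ has at most two types, so the third type occurs at least twice on it, and hence on $R$. The first such edge of $R$ can be hung at one end of $R$, and the last at the other end. By Lemma 4.2(b), both arcs of $C$ between these ends have two types. Then $C_R$ has three types, a contradiction. □

### 4.2 The characterization

A bicomponent is a *spindle* if it is a complete bipartite graph with sides $\{u,v\}$ and $U$, where $|U|\ge2$ and the vertices of $U$ all have the same color and have degree two in $G$. The signs are arbitrary.

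**Theorem 4.4** *A proper pattern $G$ is $I$-exact if and only if, in every component of $G$ with at least three types, each unbalanced bicomponent $B$ satisfies at least one of the following.*

*(L) For some $u\in B$, the edges of $P(B,u)$ have one type, and the edges between $u$ and $P(B,u)$ have one type.*

*(S) $B$ is a spindle.*

*Proof* For the sufficiency, we apply Lemma 2.4 to $A-I$, which is tight exactly when $A$ is. A component with at most two types is a single piece. Lemma 2.3(c) applies to its color classes, with the hub as $U_2$.

In any other component, choose one admissible $P(B,u)$ for each unbalanced $B$ satisfying (L), and keep the maximal ones. Alternative (ii) of Lemma 2.5 would leave at most two types, so their lobes are edge-disjoint. Take each lobe as a piece. Lemma 2.3(c) applies with $U_1=\{u\}$, with $U_2$ the color class of $P(B,u)$ that contains the neighbors of $u$, and with $U_3$ the other color class. Each remaining bicomponent is a piece by itself. It is either balanced or a spindle, and for a spindle Lemma 2.3(c) applies with the parts $\{u\},U,\{v\}$.

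For the necessity, let $G$ be $I$-exact. We work in one component with at least three types, still denoted by $G$, and let $B$ be an unbalanced bicomponent of it. By Lemma 4.3, some edge $g$ has a type $\gamma$ that does not occur in $B$. Choose $u\in B$ such that $g$ lies in $G-P$, where $P=P(B,u)$. Then $g$ is the last edge of a path from $u$ in $G-P$.

Call a negative cycle of $B$ *full* if it contains $u$ and all types of $B$. A full cycle exists. To see this, take $C$ from Lemma 4.3, and if $u\notin C$, take an ear $R$ through $u$. The edge $g$ can be hung at both ends of $R$. So if $B$ has two types, both arcs have two types by Lemma 4.2(b). In either case $C_R$ is full.

For every full cycle $C$, the path $C-u$ has a single type $\beta$, and the edges of $B$ at $u$ have a single type $\alpha$. If $B$ has one type, then $\alpha=\beta$. If it has two, Lemma 4.2(b) shows that $\alpha$ is the only type of $B$ containing $c(u)$ and that $\beta$ is the other one. In particular, $\alpha$ and $\beta$ do not depend on $C$.

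If all edges of $P$ have type $\beta$, then (L) holds. Assume therefore that $P$ contains an edge $f$ of type $\varphi\ne\beta$. We shall prove (S).

When $\alpha=\beta$, each of $P$ and $G-P$ contains a type other than $\beta$, and together they contain at least two such types. In this case we choose $f$ in $P$ and $g$ in $G-P$ anew, with types other than $\beta$, so that $\varphi\ne\gamma$. In all cases,

$$\{\alpha,\gamma\}\ \text{ and }\ \{\beta,\varphi\}\ \text{ are different sets of two elements each.}\tag{4.5}$$

Let $C$ be any full cycle. The ends of $f$ are not both on $C-u$, since $f$ would then have type $\beta$. As $P$ is connected, $f$ can be hung at some vertex $v\ne u$ of $C$. For any such $v$, the path used lies in $P$, so it is disjoint from the path to $g$.

If $\varphi\ne\gamma$, Lemma 4.1(a) shows that $C-u-v$ has no edge. If $\varphi=\gamma$, then $C$ has two types and Lemma 4.2(b) applies. In both cases, since $C$ has even length,

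$$C=upvq,\qquad c(p)=c(q),\qquad\text{and } f\text{ cannot be hung at }p\text{ or }q.\tag{4.6}$$

We claim that $p$ and $q$ have degree two in $G$. Suppose $p$ has a further neighbor $y$. Since $c(p)=c(q)$, we have $y\in P\setminus C$.

If $y$ were on the path that hangs $f$ at $v$, then either $f$ could be hung at $p$, or $f=vy$. The former contradicts (4.6). In the latter case $B$ would contain the triangle $pyv$, which has three types, contrary to Lemma 4.3.

Thus $C$, the paths to $f$ and $g$, and the edge $py$ form a test graph. By (4.5), we can choose $e_u\in\{up,g\}$ and $e_v\in\{vp,f\}$ so that $e_u$, $e_v$ and $py$ have distinct types. This contradicts Lemma 4.1(b). The same argument applies to $q$, and the claim follows.

Finally, every edge of $B$ outside $C$ lies on an ear $R$, whose ends must now be $u$ and $v$. The cycle $C_R$ is full, so (4.6) and the claim apply to it. Hence $R$ has length two, and its middle vertex has color $c(p)$ and degree two in $G$. Therefore $B$ is a spindle. □

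The conditions in Theorems 3.1 and 4.4 can be checked in polynomial time. For a 2-connected pattern we have $P(G,u)=G-u$, and they reduce to the following.

**Corollary 4.5** *A 2-connected pattern is exact if and only if it is balanced or $m\le2$. A proper 2-connected pattern is $I$-exact if and only if it is balanced or at most two of the blocks $A_{ij}$, $i<j$, are nonzero.*

## 5 One negative entry versus the nonnegative case

Let $|A|$ be the entrywise absolute value of a positive definite matrix $A$, and let

$$\nu(A)=\sum_{u<v}\max\{-a_{uv},0\}.$$

If $\mathbf p$ is a nonnegative global maximizer for $|A|$, then

$$r_A(\mathbf p)\le r^*(A)\le r^*(|A|)=r_{|A|}(\mathbf p)\le r_A(\mathbf p)+4\nu(A).\tag{5.1}$$

When $|A|$ is irreducible, the Horst-Jacobi and Gauss-Seidel algorithms, applied to a positive definite shift of $|A|$, converge to $\mathbf p$ from a positive start [18, Theorem 4.3]. Alternatively, (2.1) and Lemma 2.3(a) give the guarantee (5.1) in polynomial time, up to any prescribed accuracy.

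The bound (5.1) comes from ignoring the signs altogether. We shall show that it is nevertheless the best available, by a reduction from the NP-complete problem 3-SAT [5].

Take a formula with $M$ clauses of three literals each, and an integer $K\ge1$. For $|j|\le K$, put

$$\theta_j=2\arctan\frac{K-|j|}{2K},\qquad \kappa_j=\tan^2\theta_j .$$

The numbers $\cos\theta_j$ and $\sin\theta_j$ are rational. As $|j|$ grows, $\kappa_j$ decreases from $\kappa_0=16/9$ to $\kappa_{\pm K}=0$. The derivative of $(2\sigma/(1-\sigma^2))^2$ is less than $12$ on $[0,\frac12]$, so $|\kappa_{j+1}-\kappa_j|\le6/K$.

We define a graph $F$, a partition of its vertices into sets, and a positive vector $\mathbf p$ of unit length on each set.

- There are two singleton sets $\{s_1\}$ and $\{s_2\}$.
- Each Boolean variable gives a set $\{\ell,\bar\ell\}$ consisting of its two literals, with $\mathbf p=(\frac35,\frac45)$.
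- Each occurrence of a literal $\ell$ in a clause gives sets $\{y_j,h_j\}$, $|j|<K$, with $\mathbf p=(\cos\theta_j,\sin\theta_j)$. Every $h_j$ is joined to $\ell$.
- Each clause gives a path from $s_1$ to $s_2$ that runs through $y_{1-K},\dots,y_{K-1}$ for each of its three occurrences in turn.

In the variables $\mathbf z(u)=\mathbf x(u)/\mathbf p(u)$, the constraints of the MCP read

$$\mathbf z(s_1)^2=\mathbf z(s_2)^2=1,\qquad 9\mathbf z(\ell)^2+16\mathbf z(\bar\ell)^2=25,\qquad \mathbf z(y_j)^2=1-\kappa_j(\mathbf z(h_j)^2-1).\tag{5.2}$$

Let $E(\mathbf z)=\sum_{uv\in F}(\mathbf z(u)-\mathbf z(v))^2$.

**Lemma 5.1** *Consider the vectors $\mathbf z$ that satisfy (5.2) and $\mathbf z(s_1)=-\mathbf z(s_2)$. If the formula is unsatisfiable, all of them have $E(\mathbf z)>1/64$. If it is satisfiable, one of them has $\|\mathbf z\|_\infty\le2$ and $E(\mathbf z)\le12M\sqrt{6/K}$.*

*Proof* Let the formula be unsatisfiable, and suppose $E(\mathbf z)\le1/64$. At most one of $|\mathbf z(\ell)|$ and $|\mathbf z(\bar\ell)|$ exceeds one, so some assignment makes every literal with $|\mathbf z(\ell)|>1$ true.

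Take a clause that this assignment violates. Its literals satisfy $|\mathbf z(\ell)|\le1$, so its vertices $h_j$ satisfy $|\mathbf z(h_j)|\le9/8$. By (5.2),

$$\mathbf z(y_j)^2\ge1-\frac{16}9\cdot\frac{17}{64}>\frac12$$

along its path. Since $\mathbf z$ changes sign along this path, one edge contributes more than $2$ to $E(\mathbf z)$, a contradiction.

Now take a satisfying assignment. Put $\mathbf z(\ell)=5/4$ for each true literal. Then (5.2) determines a value in $[0,1]$ for its negation. For each occurrence of any literal $\ell$, put

$$\mathbf z(h_j)=\mathbf z(\ell),\qquad|\mathbf z(y_j)|=\rho_j:=\sqrt{1-\kappa_j(\mathbf z(\ell)^2-1)}.$$

The sequence $\rho_j$ is monotone in $|j|$, with $\rho_{\pm K}=1$ and $0\le\rho_0\le5/3$. Moreover, $\rho_0=0$ if $\ell$ is true. Since $|\mathbf z(\ell)^2-1|\le1$, we have $|\rho_{j+1}-\rho_j|\le\sqrt{6/K}$.

On each clause path, choose the vertex $y_0$ of a true literal. Make $\mathbf z$ nonnegative before it and nonpositive after it. Each step of $\mathbf z$ along the path has size at most $2\sqrt{6/K}$, and the sizes sum to at most $6$. The path therefore contributes at most $12\sqrt{6/K}$ to $E(\mathbf z)$. The other edges contribute nothing. □

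**Theorem 5.2** *Fix a rational $\epsilon\in(0,1)$. From a 3-SAT formula one can construct in polynomial time a partition with all $n_i\le2$, a normalized positive definite rational matrix $A$, and a positive rational solution $\mathbf p$ of its MEP, with the following properties.*

*(a) All entries of $A$ outside the diagonal blocks are positive, except for one symmetric pair equal to $-\nu<0$.*

*(b) If the formula is unsatisfiable, then $\pm\mathbf p$ are the only global maximizers.*

*(c) If the formula is satisfiable, then $r^*(A)>r_A(\mathbf p)+(4-\epsilon)\nu$.*

*Consequently, for such matrices it is NP-hard to compute a number in $[\,r^*(A)-(4-\epsilon)\nu,\ r^*(A)\,]$, and it is coNP-hard to decide whether a given positive solution of the MEP is a global maximizer.*

*Proof* Let $K=\lceil(20000M/\epsilon)^2\rceil$. Take $F$ together with a disjoint copy $F'$, which has its own sets and the same values of $\mathbf p$. Write $u'$ for the copy of $u$, let $n$ be the total number of vertices, and put $\eta=1/(Kn^2)$.

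Define symmetric weights as follows. Put $w_{uv}=0$ if $u$ and $v$ lie in the same set or $\{u,v\}=\{s_1,s_2\}$. Put $w_{uv}=1+\eta$ on the edges of $F$ and $F'$, and $w_{uv}=\eta$ on all other pairs.

If $u\in F$ lies in a set of size two, then $u$ and $u'$ have the same weighted degree $\Delta_u$. Let $\tau$ be the maximum of $\Delta_u/\mathbf p(u)^2$ over these $u$, and increase each such $w_{uu'}$ by $\tau\mathbf p(u)^2-\Delta_u$. Every vertex $u$ in a set of size two now has weighted degree $\tau\mathbf p(u)^2$. Hence, on $\mathcal M$,

$$\mathcal E(\mathbf z):=\sum_{u<v}w_{uv}(\mathbf z(u)-\mathbf z(v))^2=\text{const}-\mathbf x^\top W\mathbf x,\qquad W_{uv}:=\frac{w_{uv}}{\mathbf p(u)\mathbf p(v)} .$$

The diagonal blocks of $W$ vanish. Set

$$A=I+\delta\Big(W-\tfrac1{256}(\mathbf e_{s_1}\mathbf e_{s_2}^\top+\mathbf e_{s_2}\mathbf e_{s_1}^\top)\Big),\qquad \delta=\frac1{n\max_{u,v}W_{uv}} .$$

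This matrix is normalized and strictly diagonally dominant, hence positive definite. It satisfies (a) with $\nu=\delta/256$, and all data have polynomial size. For $\mathbf x\in\mathcal M$,

$$r_A(\mathbf x)-r_A(\mathbf p)=\delta\Big(\frac{1-\mathbf z(s_1)\mathbf z(s_2)}{128}-\mathcal E(\mathbf z)\Big).\tag{5.3}$$

If $\mathbf z(s_1)=\mathbf z(s_2)$, the right side is nonpositive. It vanishes only for constant $\mathbf z$, that is, for $\mathbf x=\pm\mathbf p$. In particular, $\mathbf p$ is a local maximizer and solves the MEP.

If the formula is unsatisfiable and $\mathbf z(s_1)=-\mathbf z(s_2)$, then $\mathcal E(\mathbf z)>1/64$ by Lemma 5.1, and (5.3) is negative. This proves (b).

If the formula is satisfiable, use the vector of Lemma 5.1 on both copies. The pairs $uu'$ contribute nothing, so

$$\mathcal E(\mathbf z)\le24M\sqrt{6/K}+8\eta n^2\le\frac{67M}{\sqrt K}<\frac\epsilon{256}.$$

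Now (5.3) gives (c). Finally, a number in the stated interval exceeds $r_A(\mathbf p)$ exactly when the formula is satisfiable. □

Theorem 5.2 is sharp in three respects. The constant $4$ is attained by (5.1). With no negative entry, the relaxation (2.1) is exact. If all $n_i=1$ and $a_{s_1s_2}$ is the only negative entry above the diagonal, the MCP is solved by comparing the all-ones vector with a minimum $s_1$–$s_2$ cut, as in [14]. Table 1 compares the theorem with the nonnegative case.

**Table 1** The effect of one negative entry $-\nu$ above the diagonal

| | Nonnegative irreducible $A$ [18] | One negative entry |
|---|---|---|
| Condition (1.3) at a global maximizer | Always holds | May fail |
| A positive solution of the MEP | Is a global maximizer | Global optimality is coNP-hard to decide |
| Loss from using the positive maximizer for $\lvert A\rvert$ | None | At most $4\nu$; guaranteeing $(4-\epsilon)\nu$ is NP-hard |

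## 6 Concluding remarks

Theorems 3.1 and 4.4 identify every sign pattern that forces the necessity of (1.3), for general and for normalized matrices. For all these patterns, the multivariate eigenvalues of the global maximizers are unique, by [18, Theorem 3.1]. Any further extension of the necessity of (1.3) must use more information than the partition and the signs of the entries. Theorem 5.2 shows that a small number of negative entries is not enough even for polynomial-time solvability, unless P = NP.

Two questions are left open. The first is the characterization when only some of the diagonal blocks are required to be identity matrices. The second concerns relative error. Theorem 5.2 measures the error in units of the negative entry, and it does not determine the best ratio to $r^*(A)$ that can be achieved when there is only one such entry.
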